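# Two Arcs but Not Three: Limits of Static Artificial-Currency Prices for Receding-horizon Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Salazar, Paccagnan, Agazzi and Heemels showed that static prices in an artificial currency steer receding-horizon commuters to the system optimum on two parallel arcs, provided that one arc is always the faster. How far does this guarantee extend? For two arcs we remove the proviso, as they conjectured, when ties are resolved by proportional rationing. For three arcs the guarantee can fail for *every* static price vector, even if the operator knows the distribution of urgency. For any probability of staying home in $(0,1)$ and any sufficiently long planning horizon, we construct a network with strictly ordered arcs and a population whose urgency is concentrated just below its mean. Each price vector then either keeps the long-run cost away from the optimum, or makes the flows oscillate forever from an open set of initial currency distributions. The obstruction is dynamic, since almost optimal steady states do exist. If the societal cost may differ from the agents' discomfort, the worst-case loss of the best static prices on three arcs is unbounded.

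## I. Introduction

Artificial currencies promise the efficiency of tolls without favoring wealthy travelers. In the scheme of Salazar et al. [1], commuters pay a non-tradable currency, *Karma*, on a fast route and earn it on a slow one. Prices that conserve Karma at the optimum make the daily equilibria converge to it, however the Karma is initially distributed.

That theorem has two structural restrictions. The first arc must be faster at all flows, which [1] conjectures to be unnecessary, and there must be only two arcs. This paper shows that the first restriction can be lifted under a natural tie-breaking rule, whilst the second cannot.

*Related work:* The closest work is by Pedroso, Heemels and Salazar [2], who extend the decision model of [1] to $n$ parallel arcs. They compute integer prices from a steady-state equation, and they assume that the daily equilibria converge [2, Assumption II.2]. Prices for two and three arcs are learned from data in [3], and fairness with two resources is studied in [4]. The auction-based Karma economies of [5], [6] use a different behavioral model. With money, optimal static tolls exist on general networks once the sensitivities are known [7], [8]. We know of no earlier proof that the corresponding Karma pricing problem can be unsolvable.

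Oscillations are familiar when travelers adjust their routes by learning [9], [10]. Here, every day is at equilibrium and only the Karma balances link one day to the next, which is closer to the endogenous cycles of monetary economies [11]. Our tools are standard: monotone coupling and the analysis of piecewise-affine maps [12]. The conservation argument is taken from [1].

*Statement of contributions:* All results concern the decision model of [1], [2], with one static price vector for all agents.

First, we prove the two-arcs conjecture of [1] under proportional rationing.

Second, for long horizons and concentrated sensitivities, we construct three-arcs instances in which no prices give convergence to the optimum from all initial distributions. The convergence assumption of [2] fails there for integer prices that have an almost optimal steady state.

Third, when agents stay home with probability below $1/5$, a variant shows that choosing the initial Karma is no robust remedy. For any prescribed small fraction of the agents, there is an instance in which resetting their balances permanently upsets every almost optimal steady state.

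*Organization:* Section II recalls the model, and Section III treats two arcs. Section IV presents the three-arcs network and the main theorems. Section V shows that only prices near one particular vector can be efficient, and Section VI shows that these prices cause oscillations. Section VII gives numerical values and Section VIII concludes. The appendices contain the proofs.

## II. Problem Formulation

### A. Central Operator's Problem

A continuum of agents commutes over parallel arcs. On each day, each agent independently stays home with probability $h=P_{\rm home}\in(0,1)$ and travels with probability $w=1-h$. We measure flows as shares of the travelers, so that the flow vector $x$ lies in the unit simplex $\mathcal X$.

Arc $j$ has a discomfort $d_j(x_j)$ and a societal cost $c_j(x_j)$, both non-negative, continuous and strictly increasing. The operator posts prices $p$ and aims at the minimizer $x^\star$ of $C(x)=c(x)^\top x$. We write $C^\star=C(x^\star)$.

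### B. Individual Agent's Problem

An agent has Karma $k\ge0$ and a fixed reference level $k_{\rm ref}\ge0$, whose distribution is arbitrary. We set $z=k-k_{\rm ref}$. Her daily sensitivities $s\geq 0$ are i.i.d. with density $\rho$, scaled to have mean $1$. She plans over today and $T$ further trips. Minimizing over the future decisions in [1, Problem 2] gives the following equivalent form.

**Problem 1 (Individual Agent's Problem).** Among the arcs with $p_j\le k$ and $z-p_j\ge T\min_i p_i$, a traveler chooses one that minimizes
$$
Q_j=s\,d_j(x_j)+J(z-p_j),\qquad 
J(v)=\min\{T\,d(x)^\top\bar y:\ \bar y\in\mathcal X,\ T\,p^\top\bar y\le v\}.
$$
Her Karma then becomes $k-p_j$.

We consider only prices with $\min_jp_j\le0$, since otherwise everyone runs out of Karma. We also consider only initial Karma distributions for which Problem 1 is feasible. It then remains feasible forever.

### C. Wardrop Equilibrium

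**Definition II.1 (Equilibria and Trajectories).** A *Wardrop equilibrium* (WE) is a flow $x$ that is reproduced by possibly randomized solutions of Problem 1 at $x$. A *trajectory* is a sequence of Karma distributions and WEs $x(t)$ linked by the Karma update. A *steady state* is a constant trajectory. The *long-run cost* of a trajectory is
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}C(x(t)).$$

A WE always exists by Kakutani's theorem, because $Q_j$ is continuous in $x$ and the feasible arcs do not depend on $x$.

**Problem 2 (Pricing Problem).** Find $p$ such that $x(t)\to x^\star$ from every initial Karma distribution.

### D. Discussion

Problem 2 asks for the global convergence obtained in [1]. In our negative results the prices may depend on all the data, including $\rho$, and the conclusions hold for every selection of the daily WEs. Scaling $p$, $k$ and $k_{\rm ref}$ by a common positive factor changes no decision, and we do so freely.

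## III. Two-arcs Pricing Problem

Let $x^\star>0$ and $d_1(x_1^\star)<d_2(x_2^\star)$, and choose $p_1>0>p_2$ with $p^\top x^\star=0$.

Whenever $d_1<d_2$, the function $J$ has slope $-(d_2-d_1)/(p_1-p_2)$ on $[Tp_2,Tp_1]$ and is constant afterwards. An agent takes arc 1 if it is feasible and
$$s>\frac{J(z-p_1)-J(z-p_2)}{d_2-d_1}.$$
We say that such an agent *requests* arc 1. For a given $k_{\rm ref}$, the probability $\pi(k)$ of a request does not depend on $d$. It is non-decreasing in $k$ and equals $1$ for $z\ge(T+1)p_1$.

Let $\bar x_1>x_1^\star$ be the flow at which the discomforts coincide, with $\bar x_1=1$ if there is none. When they coincide, agents are indifferent between their feasible arcs, so the dynamics need a selection rule. Let $D(t)$ be the share of travelers who request arc 1. Under *proportional rationing*, each of them takes it with probability
$$\alpha(t)=\min\{1,\bar x_1/D(t)\},$$
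and all other travelers take arc 2. The outcome is a WE.

**Theorem III.1 (Convergence with Crossing Discomforts).** *Under proportional rationing, for every $\rho$, every $T\ge1$ and every initial Karma distribution, $\alpha(t)=1$ on all but finitely many days and $x(t)\to x^\star$.*

Appendix A gives the proof, which does not require commensurate prices.

## IV. Three-arcs Pricing Problem

The network has a gain parameter $g\ge2$ and a small rational parameter $\xi>0$. Define
$$
m=\frac6{11},\qquad F^\circ=\frac1{11(2g+1)},\qquad p^\star=(1,-1,-2)^\top+\xi\,(1,1,1)^\top,
$$
$$
x_3^\star=F^\circ+\frac{\xi}{2g+1},\qquad x_1^\star=m-gx_3^\star,\qquad x_2^\star=1-x_1^\star-x_3^\star,
$$
and let $\beta=5x_1^\star-2x_2^\star$. The discomforts are
$$
\begin{aligned}
d_1(x_1)&=5x_1&&\text{on }[0,0.7],\\
d_2(x_2)&=2\beta+2x_2&&\text{on }[0.3,0.7],\\
d_3(x_3)&=3\beta+\tfrac12(11g-6)\,x_3&&\text{on }[0,1].
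\end{aligned}\tag{1}
$$
The first two are extended continuously to $[0,1]$ with slope $1/10$, which keeps the arcs ordered. Unless stated otherwise $c=d$, so that the operator minimizes total travel time.

**Lemma IV.1 (Network Properties).** *For small $\xi$, we have $d_1<d_2<d_3$ at all flows, and $x^\star$ is the unique minimizer of $C$. Moreover, $p^{\star\top}x^\star=0$. Wherever the three formulas (1) apply,*
$$
\Theta(x):=d_1-3d_2+2d_3=11\,(x_1+gx_3-m).\tag{2}
$$
*In particular, $\Theta(x^\star)=0$.*

This is verified in Appendix B. From now on we assume
$$T>11(2g+1),\tag{3}$$
so that $Tx_3^\star>1$. This is the counterpart of [1, Assumption 1], which bounds the ratio of the optimal flows by $T$.

We call a trip *$\varepsilon$-routine* if $1-\varepsilon<s<1$. We call $\rho$ *$\varepsilon$-routine* if such trips have probability at least $1-\varepsilon$. One example with mean $1$ spreads mass $1-\varepsilon$ uniformly on $[1-\varepsilon,1]$ and mass $\varepsilon$ uniformly on $[1,2-\varepsilon]$. It describes commuters with ordinary days and rare emergencies.

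**Theorem IV.2 (No Static Prices for Three Arcs).** *Let $h\in(0,1)$ and $g=(1+h^2)/(hw)$, and assume (3). For every sufficiently small $\xi$ there are $\gamma,\varepsilon>0$ such that, for every $\varepsilon$-routine $\rho$ and every price vector $p$, at least one of the following holds.*

*(i) Every trajectory has long-run cost at least $(1+\gamma)C^\star$.*

*(ii) There is a nonempty set of initial distributions, open in total variation, from which every trajectory satisfies, on all days $t\geq0$,*
$$(-1)^t\big(x_3^\star-x_3(t)\big)\ge\tfrac w3\,x_3^\star\qquad\text{and}\qquad C(x(t))\ge(1+\gamma)C^\star .$$

*Alternative (ii) holds for $p^\star$. In particular, Problem 2 has no solution.*

The constant $\gamma$ remains valid as $\varepsilon$ decreases. The next theorem therefore shows that a steady-state design, such as that of [2], does not detect the obstruction.

**Theorem IV.3 (Almost Optimal Steady States).** *Fix $g\geq2$, a horizon satisfying (3) and a small rational $\xi$. The prices $p^\star$, which can be scaled to integers, have a steady state for every $\rho$. For $\varepsilon$-routine densities, its flow tends to $x^\star$ as $\varepsilon\to0$.*

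The operator might thus try to start the population in a good steady state. This does not work robustly either.

**Theorem IV.4 (Fragility of Good Steady States).** *Let $h<1/5$, $g=2$ and $T\ge56$. Fix $\theta\in(5h,1)$ and $\delta\in(0,0.01]$. For every sufficiently small $\xi$ there are $\gamma,\varepsilon>0$ with the following property. Consider any $\varepsilon$-routine $\rho$, any prices and any steady state with cost below $(1+\gamma)C^\star$. After a suitable one-time reset of the Karma of a fraction $\delta$ of the agents, every trajectory has $x_3(t)\le\theta x_3^\star$ on a set of days of positive lower density.*

Finally, [1] allows the societal cost to differ from the discomfort, and still attains the optimum on two arcs.

**Corollary IV.5 (Unbounded Loss).** *For every $h\in(0,1)$ and every $K$, there is a three-arcs instance with $c\neq d$ in which every price vector has an initial distribution from which all trajectories have long-run cost at least $KC^\star$.*

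The next two sections provide the lemmas from which Appendix H derives these four results.

## V. Best Response Strategy

For $p_1>p_2>p_3$, define
$$
\lambda(x)=\frac{d_2-d_1}{d_3-d_1},\qquad \lambda_p=\frac{p_1-p_2}{p_1-p_3},\qquad \mu_{ij}=\frac{d_j-d_i}{p_i-p_j}.
$$
Then $\lambda_{p^\star}=2/3$ and
$$\lambda(x)=\frac23-\frac{\Theta(x)}{3(d_3-d_1)}.\tag{4}$$

On $[Tp_3,Tp_1]$, the function $J$ is the lower convex envelope of the points $(Tp_j,Td_j)$, and it is constant beyond $Tp_1$. There are two cases.

- If $\lambda\ge\lambda_p$, its slope is $-\mu_{13}$ on the whole interval.
- If $\lambda<\lambda_p$, its slope is $-\mu_{23}$ up to $Tp_2$ and $-\mu_{12}$ afterwards.

In both cases the slope on $[Tp_2,Tp_1]$ is $-\mu$, where $\mu=\min\{\mu_{12},\mu_{13}\}$. For $\kappa>0$ we also have
$$
\lambda\le\lambda_p-\kappa\quad\Longrightarrow\quad\frac{\mu_{12}}{\mu_{23}}=\frac{\lambda(1-\lambda_p)}{\lambda_p(1-\lambda)}\le1-\kappa.\tag{5}
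$$

The following lemma shows that routine trips cannot keep all three arcs in use unless $\lambda$ is close to $\lambda_p$.

**Lemma V.1 (One Arc Is Abandoned).** *Let $p_1>p_2>p_3$ satisfy $p_1-p_3=3$, $Tp_1\ge3$ and $p_3\le-1$. Let $0<\varepsilon\le\kappa/(3T)$.*

*(a) If $\lambda(x)\ge\lambda_p+\kappa$, no $\varepsilon$-routine trip uses arc 2.*

*(b) Set $j=1$ if $p_2\ge0$, and $j=3$ otherwise. There is a 1-Lipschitz function $V(z)\ge0$, depending only on $p$ and $T$, with the following property. If $\lambda(x)\le\lambda_p-\kappa$, an $\varepsilon$-routine trip never increases $V$, and it decreases $V$ by at least $1/T$ when it uses arc $j$.*

Together with Karma conservation, this leaves a single candidate for the prices.

**Lemma V.2 (Necessary Prices).** *For every $\zeta>0$ there are $\gamma,\varepsilon>0$ such that the following holds for all $\varepsilon$-routine $\rho$. If some trajectory under $p$ has long-run cost below $(1+\gamma)C^\star$, then, after scaling,*
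$$p_1-p_3=3\qquad\text{and}\qquad\|p-p^\star\|_\infty\le\zeta.\tag{6}$$

The two lemmas are proved in Appendices C and D.

## VI. Mesoscopic Average Behavior

We now assume (6) and reduce the dynamics to two dimensions, up to an error of order $\omega$. Given $h$, $g$ and $T$, the small parameters are chosen in the order $\omega$, $\xi$, $\zeta$, $\varepsilon$. Each is sufficiently small in terms of the previous ones. Constants in $O(\cdot)$ depend only on $h$ and $g$.

An agent's *headroom* is $u=Tp_1-z$, the additional Karma for which her plan has a use. A trip on arc $j$ changes it to $u+p_j$. We call the agent *regular* if $u\in(0,3)$ and $u$ is more than $2\xi$ away from every integer. Her *level* is then $\lfloor u\rfloor$.

Irregular agents are close to a decision threshold or outside the usual range. The offset $\xi$ keeps the population from accumulating at the thresholds, because each trip advances the fractional part of $u$ by about $\xi$, whichever arc is taken.

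**Lemma VI.1 (Most Agents Are Regular).** *There is an $n$ such that the following holds for every sequence of flows.*

*(a) Almost surely, $u$ enters $[-3,3T]$, and it never leaves this interval.*

*(b) If $u(t-n)\in[-3,3T]$, the agent is irregular on day $t$ with probability at most $\omega$.*

*(c) If $u(0)\in\{\frac14,\frac54,\frac94\}$, the same bound holds on every day $t\ge0$.*

Let $A$, $B$ and $F$ be the shares of agents with $u<1$, $1\le u<2$ and $u\ge2$, respectively. Define
$$
\sigma=A+gF-m,\qquad b=\max\{-\sigma,0\},\qquad f=\min\{F,\max\{\sigma,0\}/g\}.\tag{7}
$$

**Lemma VI.2 (Reduced Dynamics).** *Suppose that, on some day, at most a share $2\omega$ of the agents is irregular. Then every WE and the next day's shares satisfy*
$$x=(A+b,\ B-b+f,\ F-f)^\top+O(\omega),\tag{8}$$
$$A^+=hA+w(1-A-b-f)+O(\omega),\qquad F^+=hF+wb+O(\omega),\tag{9}$$
*for some $b,f\ge0$ with $bf=0$. If $A,B\ge0.44$, then $b$ and $f$ can be taken as in (7).*

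Appendices E and F contain the proofs. We denote by $\Phi$ the map $(A,F)\mapsto(A^+,F^+)$ given by (7) and (9) without the error terms.

These equations explain the oscillation. Only agents of level 2 have enough headroom to value the full reward of arc 3. When they are few, arc 3 is uncongested and Karma looks easy to earn, so that a share $b$ of the travelers spends it voluntarily. This creates many level-2 agents for the next day. Arc 3 then congests, Karma looks hard to earn, and the voluntary spending stops.

**Lemma VI.3 (Attracting Two-day Cycle).** *Let $h\in(0,1)$ and $g=(1+h^2)/(hw)$. Then $\Phi$ has an exponentially stable orbit of period two. It satisfies $A,B>5/11$, and $\Phi$ is affine near each of its two points. Along this orbit,*
$$F-f=F^\circ\big(1-(-1)^t\tau\big),\qquad \tau=\frac{2w}{3+h^2}.$$

The orbit is computed in Appendix G.

## VII. Numerical Values

The following values come from the formulas above, in the limit of vanishing error terms. They are not simulations.

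Consider $P_{\rm home}=5\%$, the value used in [1], [2]. Theorem IV.2 applies with $g\approx21.1$ and $T\ge476$. The flow on arc 3 then alternates between 37% and 163% of its optimal value.

Theorem IV.4 applies from $T=56$, with $x^\star\approx(28,26,1)^\top/55$. At its fixed point, $\Phi$ has eigenvalues $-0.9\pm0.95\,\mathrm i$, so that small deviations grow by about 31% per day. The flow on arc 3 recurrently drops to about a quarter of its optimal value or less.

## VIII. Conclusion

With proportional rationing, the convergence guarantee of [1] extends to two arcs with crossing discomforts. It does not extend to three arcs, even with strictly ordered discomforts and a fully informed operator. In our examples, the conditions for an efficient steady state essentially determine the prices, and no freedom remains to make that state stable.

The examples use long horizons and concentrated sensitivities. For $c=d$ the gap $\gamma$ is not explicit and may be very small. The proofs also rely on agents who project today's discomforts over their horizon, as in [1], [2]. It remains open how large the gap can be for $c=d$, and whether other forecasts or feedback prices restore convergence.

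## Appendix A: Proof of Theorem III.1

Let $q=x_1^\star$ and $\Delta=p_1-p_2$, so that $p_2=-q\Delta$. For a constant $\alpha\in(q,1]$, define the *$\alpha$-chain* as an agent who takes arc 1 with probability $\alpha\pi(k)$ on each trip.

First, we show that $\varphi(t)=\alpha\,\mathbb E\pi(k(t))$ tends to $q$ for this chain. By dominated convergence we may fix the initial state. We have
$$\mathbb Ek(t+1)-\mathbb Ek(t)=-w\Delta\,(\varphi(t)-q).$$
The increments of $k$ are bounded, and for $z\ge(T+1)p_1$ they have a fixed law with negative mean. For small $\vartheta>0$, this gives
$$\mathbb Ee^{\vartheta k(t+1)}\le a\,\mathbb Ee^{\vartheta k(t)}+a'$$
with constants $a<1$ and $a'$. Hence $\mathbb Ek(t)$ is bounded, and so are the partial sums of $\varphi(t)-q$.

Furthermore, $\varphi(t)=\mathbb E\psi(N_t)$, where $N_t\sim\mathrm{Bin}(t,w)$ and $\psi(i)\in[0,1]$ is the probability of using arc 1 on trip $i+1$. Since $0<w<1$, the total variation distance between $N_t$ and $N_{t+1}$ vanishes. Therefore $\varphi(t+1)-\varphi(t)\to0$. A sequence with bounded partial sums and vanishing increments tends to zero, so $\varphi(t)\to q$.

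Second, let $\alpha_*=\liminf_t\alpha(t)$, and note that $\alpha_*\ge\bar x_1>q$. Fix $\alpha\in(q,\alpha_*)$ and a day from which $\alpha(t)\ge\alpha$. On that day, give each agent a copy $\tilde k=k$ that follows the $\alpha$-chain. The two share their travel days and daily uniform variables $U$. The agent takes arc 1 if $U<\alpha(t)\pi(k)$, and the copy does so if $U<\alpha\pi(\tilde k)$.

The difference $\tilde k-k$ is a multiple of $\Delta$. It changes by at most $\Delta$ per day and cannot decrease when it is zero. Thus $k\le\tilde k$ forever. Since $\pi$ is non-decreasing, $\limsup_tD(t)\le q/\alpha$.

Letting $\alpha\uparrow\alpha_*$ yields $\limsup_tD(t)\le q/\alpha_*$, and hence $\alpha_*\ge\min\{1,\alpha_*\bar x_1/q\}$. This forces $\alpha_*=1$ and $\limsup_t D(t)\le q<\bar x_1$. From some day on the agents therefore follow the $1$-chain, and $x_1(t)\to q$. ∎

## Appendix B: Proof of Lemma IV.1

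Substituting $x_2=1-x_1-x_3$ gives (2). It also gives $p^{\star\top}x=2x_1-x_3-1+\xi$, which vanishes at $x^\star$.

At $\xi=0$ we have
$$x^\star=\Big(\tfrac{1+F^\circ}2,\tfrac{1-3F^\circ}2,F^\circ\Big)^\top,\qquad\beta=1.5+5.5F^\circ,\qquad C(x^\star)=3.25+5.25F^\circ,$$
with $0<F^\circ\le1/55$. For small $\xi$, therefore, $\beta>1.5$ and $C(x^\star)<3.4$. The ordering follows from
$$d_1\le3.53<2\beta+0.57\le d_2\le2\beta+1.43<3\beta\le d_3 .$$

Let $\tilde C$ be the strictly convex quadratic cost obtained by using the formulas (1) everywhere, and let $M_j$ be its partial derivatives at $x^\star$. The definition of $\beta$ gives $M_1=M_2$. Moreover, $M_1-3M_2+2M_3=2\Theta(x^\star)=0$. All three derivatives are thus equal, so $x^\star$ is the unique minimizer of $\tilde C$ on $\mathcal X$.

If $x_1,x_2\le0.7$, then $C\ge\tilde C$, with equality at $x^\star$. If $x_1>0.7$, all discomforts exceed $3.5$. If $x_2>0.7$, then $x_1<0.3$ and $C\ge5x_1^2+4.4(1-x_1)>3.5$. ∎

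## Appendix C: Proof of Lemma V.1

An arc that is cheaper than a feasible arc is also feasible.

(a) If arcs 1 and 2 are feasible, then
$$Q_2-Q_1\ge(d_3-d_1)(s\lambda-\lambda_p)>0.$$
If arc 1 is infeasible, then $z<p_1$, and so $z-p_3<3\le Tp_1$. If arc 2 is feasible in this case, then
$$Q_3-Q_2=(d_3-d_1)\big(s(1-\lambda)-(1-\lambda_p)\big)<0.$$

(b) First, a routine trip uses arc 1 only if
$$z>Tp_1+p_2.\tag{10}$$
Otherwise $J(z-p_1)-J(z-p_2)\ge\mu_{12}(p_1-p_2)=d_2-d_1$, and arc 2 is strictly better because $s<1$.

Second, when arc 2 is feasible, a routine trip uses arc 3 only if
$$z-p_3\le Tp_2+1/T.\tag{11}$$
To see this, suppose that $v=z-p_3-Tp_2>0$. By (5),
$$J(z-p_2)-J(z-p_3)\le(d_3-d_2)\Big(1-\kappa\min\Big\{\frac v{p_2-p_3},1\Big\}\Big).$$
Choosing arc 3 requires the left-hand side to be at least $s(d_3-d_2)$. Since $\varepsilon<\kappa$, this gives $v\le3\varepsilon/\kappa\le1/T$.

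*Case $p_2\ge0$.* Set $Z=(T-\frac12)p_1+p_2$ and $V=\max\{z-Z,0\}$. By (10), arc 1 decreases $V$ by at least $p_1/2\ge1/T$. Arc 2 does not increase it. If arc 3 is used, then either (11) holds, or arc 2 is infeasible and so $z<p_2$. In both situations $z-p_3\le Z$, because $Tp_1\geq 3=p_1-p_3$. Hence $V=0$ after the trip.

*Case $p_2<0$.* Set $V=\max\{Tp_2-z,0\}$. Arc 2 does not increase $V$, and by (10) arc 1 leads to $V=0$. If arc 2 is infeasible, then $z-p_2<Tp_3$, which also implies (11). Every routine trip on arc 3 thus starts from $z\le Tp_2-\frac12$, and it decreases $V$ by at least $\frac12$. ∎

## Appendix D: Proof of Lemma V.2

Suppose that the claim fails, and take a sequence of counterexamples with $\gamma,\varepsilon\to0$. The notation $o(1)$ refers to this sequence.

For each counterexample, choose $N\to\infty$ along which the average cost of the first $N$ days is below $(1+\gamma)C^\star$ and the average flow converges to some $\hat x$. All frequencies below are taken along these $N$. Since $x^\star$ is the unique minimizer of $C$, the days on which $x(t)$ lies outside a fixed neighborhood of $x^\star$ have frequency $o(1)$. In particular, $\hat x\to x^\star>0$.

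First, an arc that is slower and no cheaper than another is never chosen when $s>0$. Since all arcs are used, $p_1>p_2>p_3$. We scale so that $p_1-p_3=3$.

Second, arc 1 is the unique best response when $z\ge\max\{0,(T+1)p_1\}$. If $p_1\le0$, Karma never decreases and each agent uses arc 3 finitely often. This gives $\hat x_3=0$, a contradiction. Hence $p_1>0$, and each agent's Karma is bounded in time. Dominated convergence applied to $(k(N)-k(0))/N$ now gives $p^\top\hat x=0$.

The prices are therefore bounded, and along a subsequence $p\to p^\circ$ with $p^{\circ\top}x^\star=0$. It follows that $p_1^\circ\ge3x_3^\star$ and $-p^\circ_3\ge3x_1^\star>1$. By (3), the price conditions of Lemma V.1 eventually hold.

Third, suppose that $\lambda_{p^\circ}\ne2/3=\lambda(x^\star)$. Then, for some $\kappa>0$, we eventually have $|\lambda(x)-\lambda_p|\ge\kappa$ on a fixed neighborhood of $x^\star$, with a fixed sign. Call a trip exceptional if it is not routine or if that day's flow lies outside this neighborhood. Exceptional trips have frequency $o(1)$.

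In case (a) of Lemma V.1 we obtain $\hat x_2=o(1)$. In case (b), an exceptional trip raises $V$ by at most $3$. An agent who makes $E$ exceptional trips thus uses arc $j$ at most $TV(z(0))+(3T+1)E$ times. Dominated convergence gives $\hat x_j=o(1)$. Both cases contradict $\hat x\to x^\star$.

Hence $\lambda_{p^\circ}=2/3$. Together with $p_1^\circ-p_3^\circ=3$ and $p^{\circ\top}x^\star=0$, this gives $p^\circ=p^\star$. So (6) eventually holds, which is a contradiction. ∎

## Appendix E: Proof of Lemma VI.1

We begin with two facts about routine trips.

*Fact 1: If $u\ge-p_3$, arc 1 is not used.* Suppose that it is feasible, and take $j\in\{2,3\}$ with $\mu=\mu_{1j}$. Since $z-p_j\le Tp_1$, convexity gives $J(z-p_1)-J(z-p_j)\ge d_j-d_1$. As $s<1$, we get $Q_j<Q_1$.

*Fact 2: If $u\le3$, an arc $j\in\{2,3\}$ is used only if $u+p_j\ge-3\varepsilon$.* Here $z-p_1\ge0$, so all arcs are feasible and
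$$Q_j=s\,d_j+\mu\max\{u+p_j,0\}+Td_1.\tag{12}$$
If $u+p_j<0$, then $Q_j\le Q_1$ and $\mu\le\mu_{1j}$ imply $s(p_1-p_j)\le u+p_1$. Hence $u+p_j\ge-(1-s)(p_1-p_j)\ge-3\varepsilon$.

(a) Feasibility gives $u\le3T$ after every trip. If $u\le-p_1$, the agent takes arc 1 for every $s>0$, and $u$ grows by $p_1$. Otherwise her next headroom exceeds $-p_1+p_3=-3$.

(b) By Facts 1 and 2, routine trips preserve the interval $I=[-3\varepsilon,3]$. Outside $I$, they move $u$ towards it by at least $\frac12$ without jumping over it. Thus $6T$ consecutive routine trips lead from $[-3,3T]$ into $I$. Let $N\sim\mathrm{Bin}(n,w)$ be the number of trips in the last $n$ days. Then
$$\mathbb P(u(t)\notin I)\le\mathbb P(N<6T)+n\varepsilon.$$

Next, assume that $n\xi\le\frac12$, $\xi<\frac1{20}$ and $n\zeta\le\xi$. Modulo $1$, the headroom $u(t)$ lies within $\xi$ of $u(t-n)+N\xi$. Given $u(t-n)$, it can therefore be within $2\xi$ of an integer for at most seven values of $N$. Since $N$ is independent of $u(t-n)$, and $3\varepsilon<2\xi$, the agent is irregular with probability at most
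$$7\max_i\mathbb P(N=i)+\mathbb P(N<6T)+n\varepsilon.$$
We choose $n$ so that the first two terms sum to at most $\omega/2$. We then choose $\xi$, $\zeta$ and $\varepsilon$ small enough for the conditions above and for $n\varepsilon\le\omega/2$.

(c) For $t\ge n$, part (b) applies. For $t<n$, the fractional part of $u$ stays in $[0.25,0.8]$. Moreover, $u\in I$ unless a non-routine trip has occurred, which has probability at most $n\varepsilon$. ∎

## Appendix F: Proof of Lemma VI.2

All but a share $O(\omega)$ of the trips are routine trips of regular agents. For a regular agent, $u+p_j$ is at least $\xi/2>3\varepsilon$ away from every integer. Arcs 1, 2 and 3 change $\lfloor u\rfloor$ by exactly $+1$, $-1$ and $-2$.

By Facts 1 and 2, on such trips level 0 uses arc 1, level 1 uses arc 1 or 2, and level 2 uses arc 2 or 3. By (12),
$$
Q_2-Q_1=(p_1-p_2)(s\mu_{12}-\mu)\ \text{ at level 1},\qquad
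Q_3-Q_2=(p_2-p_3)(s\mu_{23}-\mu)\ \text{ at level 2}.
$$

Let $b$ be the share of travelers who are regular, routine, at level 1 and use arc 1. Define $f$ likewise for level 2 and arc 2. Counting the moves between levels gives (8) and (9). The two differences above, together with (5), give the following.

- If $\lambda\le\lambda_p$, then $b=0$. If $\lambda\le\lambda_p-\varepsilon$, then also $f=F-O(\omega)$.
- If $\lambda\ge\lambda_p$, then $f=0$. If $\lambda\ge\lambda_p+\varepsilon$, then also $b=B-O(\omega)$.

In particular, $bf=0$.

Now let $A,B\ge0.44$. By (8), $x_2\le0.56+O(\omega)$ and $x_3\le0.12+O(\omega)$. Suppose that $x_2<0.3$. Then $x_1>0.57$ and
$$\Theta>2.85-3(2\beta+0.6)+6\beta>1.$$
By (4) and $\lambda_p=2/3+O(\zeta)$, this gives $\lambda<\lambda_p$. Hence $b=0$ and $x_2\ge B-O(\omega)$, a contradiction. So $0.3\le x_2\le0.7$ and $x_1\le0.7$, and (2) yields
$$\Theta=11(\sigma+b-gf)+O(\omega).$$

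The case $\lambda\ge\lambda_p+\varepsilon$ is impossible, since it gives $x_2=O(\omega)$.

If $|\lambda-\lambda_p|<\varepsilon$, then $\Theta=O(\omega)$ by (4). Combined with $bf=0$, $b\ge0$ and $0\le f\le F$, this gives (7) up to $O(\omega)$.

If $\lambda\le\lambda_p-\varepsilon$, then $b=0$, $f=F-O(\omega)$ and $\Theta\ge-O(\omega)$. Thus $\sigma\ge gF-O(\omega)$, and again (7) holds up to $O(\omega)$. ∎

## Appendix G: Proof of Lemma VI.3

Let $r=w/(1+h)$ and define
$$
b=\frac{2F^\circ}{1-r^3},\qquad f=r^3b,\qquad F_1=\frac b{1+h},\qquad F_0=hF_1,
$$
$$
A_0=m-b-gF_0,\qquad A_1=m-g(F_1-f).
$$
At $(A_0,F_0)$ we have $\sigma=-b<0$. At $(A_1,F_1)$ we have $0<\sigma=gf<gF_1$. So $\Phi$ is affine near both points, and (7) returns $(b,0)$ and $(0,f)$, respectively.

First, we verify periodicity. The equations $F_1=hF_0+wb$ and $F_0=hF_1$ are immediate. The two equations for $A$ are equivalent to their sum and difference,
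$$A_0+A_1=1-\frac{b+f}2,\qquad A_0-A_1=\frac{w(b-f)}{2h}.$$
The first follows from $F_0+F_1=b$, $b-f=2F^\circ$ and $2m=1+(2g+1)F^\circ$. For the second, $hwg=1+h^2$ gives
$$A_0-A_1=b\big(gr(1-r^2)-1\big)=\frac{bw(3+h^2)}{(1+h)^3}=\frac{wb(1-r^3)}{2h}.$$

Second, we have $F_0=F^\circ(1+h)^2/(3+h^2)=F^\circ(1-\tau)$ and $F_1-f=2F^\circ-F_0=F^\circ(1+\tau)$. Hence $A_0>A_1>m-2gF^\circ>5/11$. Since $B^+\ge hB+wA$, the minimum of $B$ on the orbit is at least that of $A$.

Third, the Jacobians at the two points are
$$
M_-=\begin{pmatrix}h&wg\\-w&h-wg\end{pmatrix},\qquad
M_+=\begin{pmatrix}\nu&-w\\0&h\end{pmatrix},\tag{13}
$$
where
$$\nu=h-w-\frac wg=\frac{h^3+h^2+h-1}{1+h^2}\in(-1,1).$$
The product $M_+M_-$ has
$$\det=\nu(w^2-h^3)\in(-1,1),\qquad \operatorname{tr}=h(\nu+h-2)<0,\qquad 1+\operatorname{tr}+\det=wh^2(1+h)>0.$$
Thus $|\det|<1$ and $|\operatorname{tr}|<1+\det$, so both eigenvalues lie in the open unit disk. ∎

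## Appendix H: Proofs of the Results of Section IV

**Proof of Theorem IV.2.** Choose $\omega$, $\xi$ and $\zeta$ as in Section VI. Then take $\gamma$ and $\varepsilon$ from Lemma V.2, decreasing them whenever needed. If $p$ cannot be scaled to satisfy (6), alternative (i) holds.

Otherwise, give the agents headrooms $\frac14$, $\frac54$ and $\frac94$, with the shares $A_0$, $1-A_0-F_0$ and $F_0$ of Appendix G. Consider any initial distribution at total variation distance less than $\omega$ from this one. By Lemma VI.1(c), at most a share $2\omega$ of the agents is irregular on each day.

By Lemma VI.2, the shares follow $\Phi$ with errors $O(\omega)$ as long as they are near the cycle. There $\Phi^2$ is affine and contracts in a suitable norm, by Lemma VI.3. For small $\omega$, induction shows that the shares stay within $O(\omega)$ of the cycle forever. Thus
$$x_3(t)=F^\circ\big(1-(-1)^t\tau\big)+O(\omega).$$
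Since $\tau>w/2$ and $x_3^\star=F^\circ+O(\omega)$, the first inequality in (ii) follows. The second holds for small $\gamma$, because $x^\star$ is the unique minimizer of $C$. ∎

**Proof of Theorem IV.3.** Restrict $z$ to the points of the lattice generated by the entries of $p^\star$ that lie in $[\max\{-k_{\rm ref},Tp^\star_3\},\,Tp^\star_1+3]$. This set is finite and invariant, and only finitely many such sets arise as $k_{\rm ref}$ varies.

Group the agents by their set. Map each pair of a state distribution and a flow to the pairs that best responses to this flow generate. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem yields a steady state, whose flow satisfies $p^{\star\top}x=0$.

Let $x^\circ$ be a limit point of these flows as $\varepsilon\to0$. Along the segment $p^{\star\top}x=0$, the flows $x_1$ and $x_3$ increase together whilst $x_2$ decreases. So $\Theta$ is strictly increasing in $x_3$ there, and it vanishes at $x^\star$.

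If $x_3^\circ<x_3^\star$, then $\lambda(x^\circ)>2/3$. Lemma V.1(a) gives $x_2^\circ=0$, contradicting $x_2^\circ>x_2^\star$. If $x_3^\circ>x_3^\star$, then $\lambda(x^\circ)<2/3$. Since the mean of $V$ is constant in a steady state, Lemma V.1(b) gives $x_3^\circ=0$, again a contradiction. Hence $x^\circ=x^\star$. ∎

**Proof of Theorem IV.4.** Here $F^\circ=1/55$. Since $5h<\theta$, we can fix $a\in(0.44,5/11)$ with $h(1-2a)<\theta F^\circ$. Let $\mathcal R$ be the triangle of shares with $A,B\ge a$.

First, we show that $\Phi$ maps $\mathcal R$ into $\{A,B>a\}$. At the corner $A=B=a$, formula (7) gives $0<f<F$. Consequently $B^+=hB+w(A+f)>a$ on all of $\mathcal R$. If $\sigma>0$, then likewise $A^+=hA+w(B+F-f)>a$. If $\sigma\le0$, then $A^+=hA+w(1-m+2F)>a$. By compactness, $\mathcal R$ remains invariant under errors $O(\omega)$ when $\omega$ is small.

Second, $\Phi$ has the fixed point $Y^\circ=((1-F^\circ)/2,F^\circ)$, at which $\sigma=-F^\circ$. On $\{\sigma\le0\}$ the map is affine, with the matrix $M_-$ of (13). For $g=2$, its eigenvalues are $h-w\pm\mathrm iw$. Their modulus $\varrho$ satisfies
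$$\varrho^2=1+w(1-5h)>1.$$
Choose a norm that $M_-$ multiplies by exactly $\varrho$, and let $R(t)$ be the distance of $(A,F)$ from $Y^\circ$ in this norm.

Third, consider a steady state with cost below $(1+\gamma)C^\star$. For small $\gamma$ and $\varepsilon$, Lemma V.2 gives (6), and the flow is within $\omega$ of $x^\star$. By stationarity and Lemma VI.1, at most a share $\omega$ of the agents is irregular. Equations (8) and (9) give $b=F+O(\omega)\ge x_3^\star-O(\omega)>0$, so that $f=0$. It follows from (8) that $(A,F)=Y^\circ+O(\omega)$.

Now reset a randomly chosen fraction $\delta$ of the agents to headroom $\frac14$. For $\omega$ small in terms of $\delta$, the new shares lie in $\mathcal R$, and $R(0)$ is bounded below by a positive constant independent of $\omega$. Lemma VI.1(c) applies to the reset agents. Lemma VI.1(b) applies to the others, using their stationary past. Hence Lemma VI.2 holds on every later day, and the shares remain in $\mathcal R$.

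If $\sigma(t)\le0$, then $R(t+1)\ge\varrho R(t)-O(\omega)$. If $\sigma(t)>0$, then
$$F(t+1)\le h(1-2a)+O(\omega),\tag{14}$$
which bounds $R(t+1)$ below by a positive constant. For small $\omega$, therefore, $R(t)$ stays bounded away from zero and grows by a factor of at least $(1+\varrho)/2$ on each day with $\sigma\le0$. As $\mathcal R$ is bounded, days with $\sigma>0$ recur with bounded gaps. After each of them, (8) and (14) give $x_3(t+1)\le\theta x_3^\star$. ∎

**Proof of Corollary IV.5.** Take the instance of Theorem IV.2. Since $C$ is Lipschitz, there is a $\gamma'>0$ such that every trajectory with long-run cost at least $(1+\gamma)C^\star$ satisfies
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\sum_j\max\{x_j(t)-x_j^\star,0\}\ge\gamma'.$$
Replace $c_j$ by $d_j(x_j)+L\max\{x_j-x_j^\star,0\}$. The trajectories, the minimizer $x^\star$ and the value $C^\star$ do not change. The long-run cost of the trajectories above becomes at least $C^\star+L\gamma'\min_jx_j^\star$, which exceeds $KC^\star$ for large $L$. ∎

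## References

[1] M. Salazar, D. Paccagnan, A. Agazzi and W. P. M. H. Heemels, "Urgency-aware optimal routing in repeated games through artificial currencies," *European Journal of Control*, 2021. arXiv:2011.11595.

[2] L. Pedroso, W. P. M. H. Heemels and M. Salazar, "Urgency-aware routing in single origin-destination itineraries through artificial currencies," *IEEE Conference on Decision and Control*, 2023. arXiv:2303.16945.

[3] D. van de Sanden, M. Schoukens and M. Salazar, "A data-driven pricing scheme for optimal routing through artificial currencies," *IFAC World Congress*, 2023.

[4] L. Pedroso, A. Agazzi, W. P. M. H. Heemels and M. Salazar, "Fair artificial currency incentives in repeated weighted congestion games: Equity vs. equality," *IEEE Conference on Decision and Control*, 2024.

[5] A. Censi, S. Bolognani, J. G. Zilly, S. S. Mousavi and E. Frazzoli, "Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games," *IEEE Intelligent Transportation Systems Conference*, 2019.

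[6] E. Elokda, S. Bolognani, A. Censi, F. Dörfler and E. Frazzoli, "A self-contained karma economy for the dynamic allocation of common resources," *Dynamic Games and Applications*, 2024. arXiv:2207.00495.

[7] R. Cole, Y. Dodis and T. Roughgarden, "Pricing network edges for heterogeneous selfish users," *ACM Symposium on Theory of Computing*, 2003.

[8] L. Fleischer, K. Jain and M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," *IEEE Symposium on Foundations of Computer Science*, 2004.

[9] J. L. Horowitz, "The stability of stochastic equilibrium in a two-link transportation network," *Transportation Research Part B*, 1984.

[10] G. Palaiopanos, I. Panageas and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," *Advances in Neural Information Processing Systems*, 2017.

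[11] J.-M. Grandmont, "On endogenous competitive business cycles," *Econometrica*, 1985.

[12] M. di Bernardo, C. J. Budd, A. R. Champneys and P. Kowalczyk, *Piecewise-smooth Dynamical Systems: Theory and Applications*, Springer, 2008.
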